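\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Halfspace depth ranks determine a multivariate distribution up to location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
The depth-based rank of an observation records its direction from the center and its halfspace depth, and discards its distance from the center. On the real line this rank has the same distribution in every continuous population. We prove that the opposite is true in dimension two or more. If a population has a positive density with regular tails, then the only distributions with the same rank distribution are its shifted and rescaled copies. The class includes the normal, $t$, skew-normal and skew-$t$ families, and nothing is assumed about the competing distribution. The same conclusion holds for a Baire-generic density. The inversion is continuous, so that any point cloud with the same ranks as a large sample is close to a rescaled copy of that sample. In particular, ranks identify principal components without any symmetry assumption, and they characterize central, spherical and elliptical symmetry. For distributions supported in a halfspace the result is false, and for bounded convex supports we show that the support is all that ranks can miss.

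\section{Introduction}
Many robust methods in multivariate analysis replace each observation by a bounded surrogate. The simplest surrogate is the spatial sign, the unit vector pointing from the center to the observation. In elliptical populations the covariance matrix of signs has the right eigenvectors \citep{locantore99,visuri00}, although the resulting estimator is inadmissible \citep{magyar14}. Outside such models, signs need not identify the principal components at all, because mass can be moved freely along rays without changing them.

To restore some of the lost information, \cite{majumdar15} multiplies the sign by a decreasing function of the depth of the observation; see also \cite{serfling06} and \cite{mc19}. He shows that the covariance matrix of these multivariate ranks preserves eigenvectors under ellipticity. He also suggests testing central and elliptical symmetry through the ranks, on the grounds that depth and sign should be independent only in elliptical populations. Both proposals raise a basic question: how much of the population can be seen in its ranks? The univariate case suggests that the answer is very little. There the halfspace depth of \cite{tukey75} is uniform on $(0,1/2)$ and independent of the sign about the median, for every continuous population. Multivariate ranks based on optimal transport are constructed to retain this distribution-freeness \citep{chernozhukov17,hallin21}.

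The closest earlier work asks whether the depth \emph{function} determines the distribution. It does for empirical measures \citep{struyf99} and when the contours are smooth \citep{kong10}, but not in general \citep{nagy21}; \cite{nsw19} give a survey. In that problem the position of every depth contour is known. In ours no contour and no distance is known, only the joint distribution of one depth value and one direction. A different relative is the theorem of \cite{goaoc18} that, under conditions on the supports, the distributions of the order types of samples of all sizes determine a planar measure up to a projective map.

In this paper we show that in dimension $p\ge2$ halfspace depth ranks lose nothing but location and scale. We prove this for positive densities with regular tails, light or heavy, and for generic densities. We also show that the data themselves can be recovered asymptotically from their ranks.

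Section \ref{sec:prelim} contains the definitions and assumptions. Section \ref{sec:rank} states the identification results, and Section \ref{sec:asy} their asymptotic versions. Section \ref{sec:sym} deals with symmetry, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. Tail estimates are collected in Appendix \ref{app:A} and proofs in Appendix \ref{app:B}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spatial signs and depth-based ranks}
Throughout, $p\ge2$. The spatial sign of $x\in\R^p$ is $S(x)=x/\|x\|$, with $S(0)=0$. The letter $\theta$ denotes a unit vector, and $\sigma$ is the uniform distribution on the unit sphere. The halfspace depth of $x$ with respect to a distribution $Q$ is
$$D(x,Q)=\inf\{Q(H): H\text{ is a closed halfspace containing }x\}.$$
A point of maximal depth is a \emph{Tukey median}. One always exists \citep{rr99}, and we do not need it to be unique.

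\begin{Definition}
The \emph{rank} of $Y\sim Q$ about a point $\mu$ is the pair $(D(Y,Q),S(Y-\mu))$. Its distribution $\nu(Q,\mu)$ is the \emph{rank distribution}.
\end{Definition}

The rank vector of \cite{majumdar15} has the form $\chi(D(Y,Q))S(Y-\mu)$. For a fixed positive, strictly decreasing $\chi$ it is a one-to-one function of our pair. Note that the rank contains the value of the depth, and not only its position among the depths of other observations.

\subsection{Depth regions and polarity}
We describe depth regions through their polar sets. Put
$$F_Q(y)=Q\{x:x\cdot y\ge1\},\qquad t^*(Q)=\inf_\theta Q\{x:x\cdot\theta>0\},$$
$$h_{Q,t}(x)=\sup\{x\cdot y:F_Q(y)<t\},\qquad 0<t<t^*(Q).$$
Call $P$ \emph{solid} if it has a density that is almost everywhere positive on an open convex set $\Omega$ and zero outside it. For a solid $P$ with a Tukey median at the origin, we omit $P$ from the notation and write $X\sim P$, $T=D(X)$, $S=S(X)$. Then $t^*=D(0)$.

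\begin{Lemma}\label{lem:polar}
(a) For any $Q$ and $0<t<t^*(Q)$, the function $h_{Q,t}$ is finite, sublinear, positive away from the origin and nondecreasing in $t$. Moreover, $D(x,Q)\ge t$ if and only if $h_{Q,t}(x)\le1$.

(b) Let $P$ be solid with a Tukey median at the origin, and let $0<t<t^*$. Then $D(x)=t$ if and only if $h_t(x)=1$. For such $x$ there is a $y$, called \emph{minimal at $x$}, with $x\cdot y=1$ and $F(y)=t$. The function $h_t(\theta)$ is jointly continuous, $T$ has no atoms, and almost surely $0<T<t^*$ and
\begin{equation}\label{eq:inverse}
X=\Psi(T,S),\qquad\text{where }\Psi(t,\theta)=\theta/h_t(\theta).
\end{equation}
\end{Lemma}

We set $\Psi=0$ where (\ref{eq:inverse}) does not define it. The map $\Psi$ depends on $P$, and our problem is to recover it from the distribution of $(T,S)$.

\subsection{Regular tails}
We write $\asymp$ when a ratio lies between two positive constants. A distribution $P$ is \emph{regular} if it has an almost everywhere positive density $f$ on $\R^p$ with the following properties.

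\vspace{.5em}
\noindent\textbf{(R1)} \textit{Tail shape}: $f(x)\asymp g(\rho(x))$ for large $\|x\|$. Here $g$ is positive and $C^1$, and $\rho=\sqrt V$ for a $C^2$ function $V\ge0$ whose Hessian has eigenvalues bounded away from $0$ and $\infty$.

\noindent\textbf{(R2)} \textit{Tail decay}: for large $r$, the function $a(r)=-rg'(r)/g(r)$ is nondecreasing and $a(2r)/a(r)$ is bounded.

\noindent\textbf{(R3)} \textit{Slow oscillation of polynomial tails}: if $a$ is bounded, then $f(x')/f(x)\to1$ whenever $\|x\|\to\infty$ and $\|x'-x\|/\|x\|\to0$.
\vspace{.5em}

These conditions are affine invariant. They do not require symmetry or a finite mean, and on bounded sets they ask only that $f$ be positive.

\section{The depth-based rank distribution}\label{sec:rank}
Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $X\sim P$ be regular, with a Tukey median $\mu$. Let $Y\sim Q$ be any random vector in $\R^p$, and $\mu'$ any point. Then $\nu(Q,\mu')=\nu(P,\mu)$ if and only if $Y-\mu'$ has the same distribution as $c(X-\mu)$ for some $c>0$.
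\end{Theorem}

Thus every feature of $P$ that is unaffected by location and scale is a function of the rank distribution. If $P$ has a covariance matrix, this applies to its eigenvectors and to the proportions of variance that they explain, whether or not $P$ is elliptical.

The conclusion extends from regular densities to most densities in the sense of Baire category.

\begin{Corollary}\label{cor:generic}
In the space of probability densities on $\R^p$ with the $L^1$ distance, the conclusion of Theorem \ref{thm:main} holds on a dense $G_\delta$ set.
\end{Corollary}

Some assumption on the support is necessary, as the next result shows.

\begin{Theorem}\label{thm:bounded}
Let $X\sim P$ have a density and a Tukey median at the origin.

(a) Suppose that $P$ is supported in a halfspace, and choose $b\neq0$ with $1+b\cdot X\ge1/2$ almost surely. Then $X/(1+b\cdot X)$ has the same rank as $X$ about the origin, but is not distributed as a positive multiple of $X$.

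(b) Suppose that $P$ is solid and $\Omega$ is bounded. If $\nu(Q,0)=\nu(P,0)$ and the closed convex hull of the support of $Q$ is $\overline\Omega$, then $Q=P$.
\end{Theorem}

\section{Asymptotic results}\label{sec:asy}
\subsection{Continuity of the inversion}
We obtain Theorem \ref{thm:main} from a stronger statement, in which the rank distributions agree only in the limit. No tightness or smoothness is assumed for the approximating distributions.

\begin{Theorem}\label{thm:cont}
Let $X\sim P$ be regular, with a Tukey median at the origin. Let $Y_n\sim Q_n$ be arbitrary random vectors, with ranks $(T_n,S_n)$ about the origin. If $\nu(Q_n,0)\to\nu(P,0)$ weakly, then there are constants $c_n>0$ such that
$$c_nY_n-\Psi(T_n,S_n)\to0\quad\text{in probability.}$$
In particular, $c_nY_n$ converges to $X$ in distribution.
\end{Theorem}

The proof treats depth as time. A halfspace of probability $t$ contains only points of depth at most $t$. Once the rank distribution is given, the contour of depth $t$ is therefore constrained by the contours outside it, and the contours solve a nonlocal evolution equation that starts at infinity. We show that the equation has only one solution up to scale. The general strategy of passing two one-sided inequalities to the limit and comparing with barriers comes from viscosity solutions \citep{cil92}, and one of our barriers is modelled on the parabolic strong maximum principle \citep{nirenberg53}. No results from these theories are needed. The assumption $p\ge2$ matters because a hyperplane touching one contour then crosses all the contours outside it, which ties their sizes together.

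\subsection{Sample ranks and principal components}
Let $X_1,X_2,\ldots$ be iid from $P$, with empirical distributions $P_n$. Given an estimator $\hat\mu_n$ of the center, the sample ranks are $R_{ni}=(D(X_i,P_n),S(X_i-\hat\mu_n))$. Any other point cloud $y_{n1},\ldots,y_{nn}$, with empirical distribution $Q_n$, has its own ranks $R'_{ni}=(D(y_{ni},Q_n),S(y_{ni}))$.

\begin{Corollary}\label{cor:sample}
Let $P$ be regular, and let $\hat\mu_n$ converge almost surely to a Tukey median $\mu$. With probability one, the following holds. For every sequence of point clouds with $n^{-1}\sum_i\|R'_{ni}-R_{ni}\|\to0$, there are $c_n>0$ such that
$$\frac1n\sum_{i=1}^n\min\{1,\|c_ny_{ni}-(X_i-\mu)\|\}\to0.$$
\end{Corollary}

A cloud with exactly the observed ranks always exists, since the centered data form one. A statistician who sees only the ranks may take any such cloud in place of the data. For example, consider a scatter functional that is weakly continuous at the distribution of $X-\mu$ and changes by a scalar factor under rescaling. Applied to the cloud, it gives consistent estimates of its population eigenvectors for all simple eigenvalues.

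\section{Symmetry properties}\label{sec:sym}
We can now say when symmetry of the ranks implies symmetry of the population. An \emph{angular Gaussian} distribution is the distribution of $S(G)$ for $G\sim N(0,\Sigma)$, with $\Sigma$ positive definite.

\begin{Corollary}\label{cor:sym}
Let $X$ be regular, with a Tukey median at the origin and rank $(T,S)$.

(a) For an orthogonal matrix $O$, the vectors $OX$ and $X$ have the same distribution if and only if $(T,OS)$ and $(T,S)$ do. In particular, $X$ is centrally or spherically symmetric about the origin if and only if its rank vector is.

(b) $X$ is elliptically symmetric about the origin if and only if $S$ is angular Gaussian and independent of $T$.
\end{Corollary}

This supplies the population basis for the tests suggested by \cite{majumdar15}, with two qualifications. First, the support matters. If $X$ is uniform on the unit ball and $0<\|b\|\le1/2$, then $X/(1+b\cdot X)$ has a uniform sign that is independent of its depth. It is not even centrally symmetric, since its deepest point is not the center of its support. Second, unbounded support and independence alone do not give ellipticity. If $S$ is uniform on the $2p$ signed coordinate vectors and $R>0$ is independent of $S$, then the depth of $RS$ is a function of $R$.

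\section{Examples}\label{sec:ex}
\subsection{Regular families}
The elliptical normal, $t$ and power exponential distributions are regular, with $V$ quadratic. So are finite mixtures of multivariate $t$ distributions and the usual skew-$t$ distributions, whose densities oscillate slowly and are comparable to a power of $1+\|x\|^2$. Taking $g(r)=e^{-r^2}$ covers every density proportional to $e^{-V}$ with $V$ as in (R1). This includes the skew-normal densities $2\phi_p(x)\Phi(\alpha\cdot x)$, because $-1<(\log\Phi)''<0$. Mixing a regular density with a compactly supported density preserves regularity, so regular densities are dense in $L^1$.

Theorem \ref{thm:main} gives a characterization of each of these distributions. For instance, suppose that an arbitrary random vector has an angular Gaussian sign, independent of its depth, and that its depth is distributed as $\Phi(-\|Z\|)$ with $Z\sim N(0,I_p)$. Then the vector is normal.

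\subsection{Spherical distributions in three dimensions}
Here the inversion is explicit. Let $X$ have a positive spherical density in $\R^3$. A coordinate of $S$ is uniform on $[-1,1]$, so the depth at radius $r$ is $t(r)=\frac12\mathbb E(1-r/\|X\|)_+$. Hence $rt'(r)=t(r)-\frac12\Pr(\|X\|>r)$, that is,
$$\frac{d\log r}{dt}=-\frac{2}{\Pr(T\le t)-2t}.$$
The distribution of the depth gives the radius of every contour up to a common factor. On the real line $\Pr(T\le t)=2t$ identically, and no such recovery is possible.

\section{Conclusion}\label{sec:concl}
For regular populations in dimension at least two, halfspace depth restores everything that the spatial sign discards, apart from one scale factor. Depth-based ranks are bounded like univariate ranks, but they are as far from distribution-free as a location and scale invariant transformation can be.

Several questions remain. We do not know whether Theorem \ref{thm:main} holds for every positive density. Our proof uses compactness, and gives neither a rate in Corollary \ref{cor:sample} nor a fast algorithm for finding a matching cloud. A rate would be the first step towards deciding whether procedures based only on sample ranks can be fully efficient.

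\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\section{Form of the depth in the tails}\label{app:A}
Let $P$ be regular, with a Tukey median at the origin. The positive constants $c,C$ depend only on $P$ and may change from line to line; subscripts show further dependence. All radii are taken large and all depths small.

By (R1), $\rho(x)\asymp\|\nabla V(x)\|\asymp\|x\|$ and $x\cdot\nabla V(x)\asymp\|x\|^2$. Integrability and (R2) give $a(r)\ge p+\delta_0$ for some $\delta_0>0$. They also give
\begin{equation}\label{eq:g}
\begin{aligned}
&g(r')\le g(r)(r'/r)^{-a(r)}&&\text{if }r'\ge r,\\
&g(r')\asymp g(r),\quad a(r')\asymp a(r)&&\text{if }|\log(r'/r)|\le K/a(r),
\end{aligned}
\end{equation}
where the constants in the second line depend on $K$. Uniformly in $a\ge p+\delta_0$,
\begin{equation}\label{eq:int}
\int_{\R^{p-1}}(1+c\|\xi\|^2)^{-a/2}\{1+a\min(\|\xi\|,\|\xi\|^2)\}\,d\xi\le Ca^{-(p-1)/2}.
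\end{equation}
For bounded $a$ this is just integrability. For large $a$, substitute $\xi=\xi'/\sqrt a$ and use that $(1+v/a)^{-a/2}$ decreases in $a$.

Define $\pi(r)=\int_r^\infty g(v)v^{p-1}a(v)^{-(p-1)/2}dv$. By (\ref{eq:g}),
\begin{equation}\label{eq:pi}
\pi(r)\asymp g(r)r^pa(r)^{-(p+1)/2},\qquad -r\pi'(r)/\pi(r)\asymp a(r).
\end{equation}
For small $t$, define $r_t$ by $\pi(r_t)=t$. We measure time on the scale of $-\log r_t$, and write $s[u]$ for the depth level with
$$r_{s[u]}=e^{-u}r_s.$$
When a level $t$ is under discussion we abbreviate $r=r_t$ and $a=a(r_t)$, and put
$$\Delta(x)=\log(r_{D(x)}/r)\ge0\qquad\text{for }D(x)\le t.$$

\begin{Lemma}\label{lem:tail}
The following hold for small $t$.

(i) If $D(x)=t$, then $|\log(\rho(x)/r)|\le C/a$. Hence $h_t(\theta)\asymp1/r$, and $h_t$ is $C/r$-Lipschitz.

(ii) If $t=s[u]$ with $u\ge0$, then $e^{cu}h_s\le h_t\le e^{Cu}h_s$. Hence $\Delta(x)\asymp\log h_t(x)$.

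(iii) For $u\ge0$ and Borel subsets $N$ of the sphere,
$$\Pr(T\le t,\ \Delta(X)\ge u,\ S\in N)\le C\sigma(N)\,t\,a^{(p-1)/2}e^{-cau}.$$
\end{Lemma}

\begin{proof}
Let $H=\{x:x\cdot\theta\ge d\}$ with $d$ large. Let $\bar x$ minimize $V$ on $H$, and put $\bar r=\rho(\bar x)\asymp d$. The gradient $\nabla V(\bar x)$ is a positive multiple of $\theta$ of length $\asymp\bar r$. Therefore $\partial\bar r/\partial d\asymp1$, and $V(x)-\bar r^2\asymp\|x-\bar x\|^2$ on $\partial H$. It follows that
\begin{equation}\label{eq:section}
\int_{\partial H}f\asymp g(\bar r)\bar r^{p-1}a(\bar r)^{-(p-1)/2}=-\pi'(\bar r).
\end{equation}
The upper bound uses (\ref{eq:g}) and (\ref{eq:int}). The lower bound comes from the disc of radius $\bar r/\sqrt{a(\bar r)}$ about $\bar x$. Integrating in $d$ gives $P(H)\asymp\pi(\bar r)$. By (\ref{eq:pi}) and (R2),
\begin{equation}\label{eq:close}
\pi(r')\asymp\pi(r)\quad\text{implies}\quad|\log(r'/r)|\le C/a(r).
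\end{equation}

Every halfspace containing $x$ contains a parallel halfspace with $\bar r=\rho(x)$. The halfspace tangent at $x$ to the level set of $V$ has $\bar r=\rho(x)$ itself. Thus $D(x)\asymp\pi(\rho(x))$, and (\ref{eq:close}) gives (i).

By (\ref{eq:section}), (\ref{eq:close}) and (\ref{eq:g}), $\partial\log r_{P(H)}/\partial\log d\asymp1$ almost everywhere. The distance $d_t(\theta)$ at which $P(H)=t$ therefore satisfies $e^{cu}\le d_s(\theta)/d_t(\theta)\le e^{Cu}$. The set $\{F<t\}$ is star-shaped with radial function $1/d_t$, which gives (ii).

On the event in (iii) we have $\rho(X)\ge r'e^u$ with $r'=re^{-C/a}$, by (i). In polar coordinates its probability is at most $C\sigma(N)\int_{r'e^u}^\infty g(v)v^{p-1}dv$. By (\ref{eq:g}) this is at most $C\sigma(N)g(r)r^pa^{-1}e^{-cau}$. Now use (\ref{eq:pi}).
\end{proof}

Next, fix $x_0$ with $D(x_0)=t$, and let $y$ be minimal at $x_0$. The preceding proof shows that $\|y\|\asymp1/r$. We use the coordinates
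\begin{equation}\label{eq:coord}
x=x_0+r\xi+zy/\|y\|^2,\qquad\xi\perp y,\qquad w=\|x-x_0\|/r.
\end{equation}
Thus $z=x\cdot y-1$, $P\{z\ge0\}=t$, and $\|\xi\|\le w\le\|\xi\|+C|z|$.

\begin{Lemma}\label{lem:local}
The following hold for small $t$, uniformly in $x_0$ and $y$.

(i) On $\{D\le t\}$ we have $\Delta\le Cw$ and $\Delta\le C(w^2+z_++1/a)$.

(ii) There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$,
$$P\{D\le t,\ -\beta(1/a+\min(w,w^2))\le z<0\}\le C\beta t.$$

(iii) On $\{\|\xi\|\le K/\sqrt a,\ 0\le z\le1/a\}$, the density of $(\xi,z)$ under $P$ is at least $c_K\,t\,a^{(p+1)/2}$.

(iv) For each $\eps>0$ there are $\omega,c_1>0$ and $\zeta\in(0,1]$ such that, for all sufficiently small $t$, we have $w\le\eps$ and $\Delta\ge c_1/a$ on
$$\mathcal A(\omega,\zeta)=\{\omega\le\sqrt a\,\|\xi\|\le2\omega,\ 0\le z\le\zeta/a\}.$$
\end{Lemma}

\begin{proof}
Let $\bar x$ minimize $V$ on $\{z\ge0\}$. Both $V(\bar x)$ and $V(x_0)$ equal $r^2(1+O(1/a))$, so $\|x_0-\bar x\|\le Cr/\sqrt a$ by strong convexity. Taylor expansion at $\bar x$ gives, for a number $\ell\asymp1$ and all $x$,
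\begin{equation}\label{eq:V}
\ell z+cw^2-C/a\le V(x)/r^2-1\le\ell z+Cw^2+C/a.
\end{equation}
Also $|\Delta-\frac12\log(V/r^2)|\le C/a$ by Lemma \ref{lem:tail}(i). This proves the second bound in (i). The first follows from $\Delta\le C\log h_t$ and the Lipschitz bound on $h_t$. Part (iii) follows from (\ref{eq:V}), (\ref{eq:g}) and (\ref{eq:pi}), since $dx\asymp r^p\,d\xi\,dz$.

If $\beta_0$ is small, then $|z|\le C\beta(1/a+\min(\|\xi\|,\|\xi\|^2))$ on the set in (ii). There (\ref{eq:V}) gives $V/r^2\ge1+c\|\xi\|^2-C/a$, while $D\le t$ gives $V/r^2\ge e^{-C/a}$. Together, these imply $V/r^2\ge e^{-C/a}(1+c\|\xi\|^2)$ with new constants. Integrating in $z$ and then in $\xi$, using (\ref{eq:g}) and (\ref{eq:int}), bounds the probability by $C\beta g(r)r^pa^{-(p+1)/2}\le C\beta t$.

For (iv), suppose first that $a(r)\to\infty$. Take $\zeta=1$ and $\omega$ large. On $\mathcal A(\omega,1)$ we have $w\to0$ as $t\to0$, and (\ref{eq:V}) gives $\Delta\ge1/a$.

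Suppose now that $a$ is bounded. We claim that for each $\omega'>0$, the function $h_t$ is bounded away from $1$ on $\{z=0,\|\xi\|=\omega'\}$, uniformly for small $t$. Since $h_t\ge1$ on $\{z=0\}$, with equality at $x_0$, convexity extends the bound to $\|\xi\|\ge\omega'$. The Lipschitz bound extends it to small $z\ge0$. Then (iv) follows from Lemma \ref{lem:tail}(ii), with $\omega$ and $\zeta$ small.

If the claim fails, there are levels $t_j\to0$ and corresponding $r_j,x_{0j},y_j,x_j$ with $h_{t_j}(x_j)\to1$. Then $D(x_j)/t_j\to1$, by Lemma \ref{lem:tail}(ii) and (\ref{eq:pi}). Pass to a subsequence along which
$$x_{0j}/r_j\to x',\qquad x_j/r_j\to x'',\qquad r_jy_j\to v_0.$$
We have $x'\ne x''$ and $x'\cdot v_0=x''\cdot v_0=1$. By (R3) and the Arzel\`a--Ascoli argument, we may also assume that $r_j^pf(r_j\,\cdot)/t_j$ converges locally uniformly on $\R^p\setminus\{0\}$ to a positive continuous function $f_\infty$. Outside any neighborhood of the origin, these functions are eventually dominated by a multiple of $\|x\|^{-p-\delta_0}$. Hence $F(v/r_j)/t_j\to F_\infty(v)=\int_{x\cdot v\ge1}f_\infty$, locally uniformly in $v\ne0$. The same domination shows, in polar coordinates, that $F_\infty$ is $C^1$ with
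$$\nabla F_\infty(v)=\int_{\theta\cdot v>0}\theta\,f_\infty\Big(\frac{\theta}{\theta\cdot v}\Big)(\theta\cdot v)^{-p-1}\,d\theta\neq0.$$
Now $F_\infty(v_0)=1$, and the definition of depth gives $F_\infty(v)\ge1$ whenever $v\cdot x'\ge1$ or $v\cdot x''\ge1$. So $\nabla F_\infty(v_0)$ is parallel to both $x'$ and $x''$. This forces $x'=x''$, a contradiction.
\end{proof}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:polar}]
(a) The function $F_Q$ is upper semicontinuous and $F_Q(0)=0$, so $U=\{F_Q<t\}$ is an open neighborhood of the origin. It is bounded: if $\|y_j\|\to\infty$ and $S(y_j)\to\theta$, then $\liminf F_Q(y_j)\ge Q\{x\cdot\theta>0\}>t$. A closed halfspace of probability less than $t$ cannot contain the origin, so it equals $\{x\cdot y\ge1\}$ for some $y\in U$. Since $U$ is open, $D(x,Q)<t$ if and only if $h_{Q,t}(x)>1$.

(b) Since $P$ has a density, $D$ is continuous and is attained by a halfspace with $x$ on its boundary. Also $\{D>0\}=\Omega$. If $D(x)=t\in(0,t^*)$, this halfspace is $\{x':x'\cdot y\ge1\}$ with $x\cdot y=1$. For $\lambda>1$ we get $D(\lambda x)\le F(y/\lambda)<t$, so $h_t(x)=1$ by (a). The converse follows from (a) and continuity of $D$. Thus $t\mapsto1/h_t(\theta)$ is the inverse of a continuous strictly decreasing function, and is continuous. Joint continuity follows because $h_t$ is Lipschitz, locally uniformly in $t$.

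Each set $\{D=t\}$ with $0<t<t^*$ is the boundary of a convex set and is therefore null. The convex set $\{D=t^*\}$ has empty interior, since moving a point into its minimal halfspace lowers its depth. The remaining assertions follow.
\end{proof}

\subsection*{The limiting inequalities}
Let $P$ be solid with a Tukey median at the origin, and suppose that $\nu(Q_n,0)\to\nu(P,0)$. By the Skorokhod representation we may assume that $(T_n,S_n)\to(T,S)$ almost surely. We construct $Y_n$ from its conditional distribution given $(T_n,S_n)$, and put $X=\Psi(T,S)$. The portmanteau theorem gives $\liminf t^*(Q_n)\ge t^*$.

Fix $t_1\in(0,t^*)$, and suppose that the functions $h_{Q_n,t_1}$ are uniformly bounded on the sphere. Take a countable dense set $I\subset(0,t_1]$ containing $t_1$. Along a subsequence, $h_{Q_n,s}$ converges uniformly on the sphere to a sublinear function $l_s\ge0$ for every $s\in I$. For $0<t\le t_1$ put
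$$k_t=\sup_{s\in I,\,s<t}l_s,\qquad k_t^+=\inf_{s\in I,\,s>t}l_s\quad(t<t_1),\qquad k_{t_1}^+=l_{t_1}.$$
Both families are nondecreasing in $t$, and they agree for all but countably many $t$. In $(t,\theta)$, the first is lower semicontinuous and the second is upper semicontinuous. This justifies taking the least level at which a strict inequality fails, as we shall do several times. The function $k_t$ is the support function of a compact convex set $M_t\ni0$, which may have empty interior.

If $s\le T_n<s'\le t_1$, then $h_{Q_n,s}(S_n)\le1/\|Y_n\|<h_{Q_n,s'}(S_n)$ by Lemma \ref{lem:polar}. Since $T$ has no atoms,
\begin{equation}\label{eq:W}
1/\|Y_n\|\to k_T(S)\quad\text{almost surely on }\{T<t_1\}.
\end{equation}
Our aim is to show that $k$ is a constant multiple of $h$. We often use that $h_T(X)=1$.

\begin{Lemma}\label{lem:limit}
Let $0<t\le t_1$.

(a) If $y\cdot\theta\ge k_t(\theta)$ for some $\theta$, then $\Pr(T<t,\ X\cdot y\ge k_T(X))\ge t$.

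(b) For every $\theta$ there is a $y$ with $y\cdot\theta\ge k_t^+(\theta)$ and $\Pr(T<t,\ X\cdot y>k_T(X))\le t$.
\end{Lemma}

\begin{proof}
We start with a general fact. If all atoms of $Q$ have mass at most $\alpha^2$, and $H=\{x\cdot u\ge d\}$ has $Q(H)>s>0$, then
\begin{equation}\label{eq:shallow}
Q(H\cap\{D(\cdot,Q)\le s+\alpha\})\ge s.
\end{equation}
Let $Y,Y'$ be independent with distribution $Q$. For almost every $v$ we have $\Pr(v\cdot Y=v\cdot Y')=\Pr(Y=Y')\le\alpha^2$, so the atoms of $v\cdot Y$ have mass at most $\alpha$. Take such vectors $v_j\to u$. Let $d_j$ be the largest number for which $H_j=\{x\cdot v_j\ge d_j\}$ has probability at least $s$. Then $Q(H_j)\le s+\alpha$, so the points of $H_j$ have depth at most $s+\alpha$. Since $Q(H)>s$, we have $\liminf d_j\ge d$ and hence $\limsup H_j\subset H$. The reverse Fatou lemma gives (\ref{eq:shallow}).

(a) Take $s<s'<t$ with $s'\in I$, and put $y_\delta=y+\delta\theta$ with $\delta>0$. For large $n$ we have $y_\delta\cdot\theta>h_{Q_n,s'}(\theta)$, and hence $F_{Q_n}(y_\delta)\ge s'$. The largest atom of $Q_n$ tends to zero, because $S$ has no atoms. By (\ref{eq:shallow}),
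$$\Pr(Y_n\cdot y_\delta\ge1,\ T_n\le s+o(1))\ge s.$$
By (\ref{eq:W}) and the reverse Fatou lemma, $\Pr(S\cdot y_\delta\ge k_T(S),\ T\le s)\ge s$. Let $\delta\to0$ and then $s\to t$.

(b) For $s\in I$, choose $y_n$ with $F_{Q_n}(y_n)<s$ and $y_n\cdot\theta\to l_s(\theta)$. These vectors are bounded. By (\ref{eq:W}) and Fatou's lemma, a limit point $y_s$ satisfies $\Pr(T<t_1,\ S\cdot y_s>k_T(S))\le s$. If $t=t_1$, take $s=t_1$. Otherwise let $s\downarrow t$, take a limit point of $y_s$, and apply Fatou's lemma again.
\end{proof}

Both properties in Lemma \ref{lem:limit} are preserved when $k$ and $k^+$ are multiplied by a positive constant.

\begin{Lemma}[Comparison]\label{lem:comp}
Let $m>0$ and $0<s_0<t_1$. If $k_s\le mh_s$ for all $s\le s_0$, then $k_t^+\le mh_t$ for all $t\le t_1$. If $k_s\ge mh_s$ for all $s\le s_0$, then $k_t\ge mh_t$ for all $t\le t_1$.
\end{Lemma}

\begin{proof}
Since $p\ge2$, a hyperplane that meets $\Omega$ also meets the open set $\{0<D<s_0\}$. Any slab adjacent to such a hyperplane therefore intersects $\{D<s_0\}$ in a set of positive probability.

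For the first assertion, let $m'>m$. Suppose that $k_t^+(\theta)\ge m'h_t(\theta)$ for some $t$ and $\theta$, and take the least such $t$. Then $t\ge s_0$. Take $y$ from Lemma \ref{lem:limit}(b). The halfspace $\{x\cdot y\ge m'\}$ contains $\Psi(t,\theta)$, so it contains a parallel halfspace $H$ of probability exactly $t$. Almost surely on $\{X\in H\}$ we have $T<t$ and $X\cdot y\ge m'>k_T(X)$. We also have $X\cdot y>k_T(X)$ on the disjoint event $\{m<X\cdot y<m',\ T<s_0\}$, which has positive probability. This contradicts Lemma \ref{lem:limit}(b).

For the second, let $0<m'<m$, and take the least $t$ with $k_t(\theta)\le m'h_t(\theta)$ for some $\theta$, if there is one. Let $y$ be minimal at $\Psi(t,\theta)$. The event $\{T<t,\ m'X\cdot y\ge k_T(X)\}$ is contained in $\{X\cdot y\ge1\}$ and is disjoint from $\{1<X\cdot y<m/m',\ T<s_0\}$. Its probability is therefore less than $t$, which contradicts Lemma \ref{lem:limit}(a) for $m'y$.
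\end{proof}

\subsection*{Three lower bounds}
Assume from now on that $P$ is regular. The next three lemmas show that an excess of $k$ over $mh$ at one far-away point produces an excess in all directions at all sufficiently deeper levels. The size of this excess does not depend on how far away the point is.

\begin{Lemma}[Persistence]\label{lem:persist}
There is $A\ge1$ such that the following holds for all small $s$, all $m\ge0$ and all $\eps>0$. Suppose that $k_t\ge mh_t$ for $t<s$, and $k_t\ge(m+2\eps)h_t$ for $s\le t\le s[A]$. Then $k_t\ge(m+\eps)h_t$ for $s\le t\le t_1$.
\end{Lemma}

\begin{proof}
Otherwise take the least $t\ge s$ with $k_t(\theta)\le(m+\eps)h_t(\theta)$ for some $\theta$. Then $t>s[A]$. Let $y$ be minimal at $\Psi(t,\theta)$, and put $\beta=\eps/(m+\eps)\le1$. Lemma \ref{lem:limit}(a), applied to $(m+\eps)y$, gives
\begin{equation}\label{eq:slabs}
t\le t-\Pr(s\le T\le s[A],\ 1\le X\cdot y<1+\beta)+\Pr(T<s,\ 1-\beta\le X\cdot y<1).
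\end{equation}
The two slabs have the same width, so it suffices to compare their sections.

By Lemma \ref{lem:tail}(i), $\{D<s\}\subset\{\rho\ge R\}$ with $R=cr_s$. By (\ref{eq:g}) and a dyadic decomposition, the integral of $f$ over any hyperplane section of this set is at most $Cg(R)R^{p-1}$.

Put $R'=e^{-A/2}r_s$. For large $A$, the annulus $\{R'\le\|x\|\le2R'\}$ lies in $\{s\le D\le s[A]\}$, and $f\ge cg(R)(R/R')^p$ on it. Each hyperplane in the first slab is at distance at most $2/\|y\|\le Ce^{-A}r_s$ from the origin, so it meets the annulus in area at least $cR'^{\,p-1}$. The integral of $f$ over this section is at least $ce^{A/2}g(R)R^{p-1}$. For large $A$ this contradicts (\ref{eq:slabs}).
\end{proof}

\begin{Lemma}[Nondegeneracy]\label{lem:fat}
There is $A_1>0$ such that, for all small $s$,
$$\min_\theta k_{s[A_1]}(\theta)\ge\tfrac12\max_\theta k_s(\theta).$$
\end{Lemma}

\begin{proof}
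\textit{A growth criterion.} There are $A_0,\kappa_0>0$ with the following property. Let $(K_u)_{u\le U}$ be a continuous increasing family of compact convex sets, with $K_u=K_0\subset M_s$ for $u\le0$. Suppose that for all $0\le u\le U$, $y\in K_u$ and $\delta>0$, the set
$$N_\delta=\{\theta:\theta\cdot y\ge\theta\cdot y'\text{ for all }y'\in M_s\cup K_{u-\delta}\}$$
satisfies
\begin{equation}\label{eq:visible}
\sigma(N_\delta)\le\kappa_0\delta^{(p-1)/2}.
\end{equation}
Then $K_U\subset M_{s[A_0+U]}$, provided that $s$ is small in terms of $U$.

Indeed, suppose not. Take the least $u\ge0$ for which some $y\in K_u$ lies outside the interior of $M_t$, where $t=s[A_0+u]$. If $s\le T<t$, then $M_T\supset M_s\cup K_{u-\Delta(X)}$, so $X\cdot y\ge k_T(X)$ implies $S\in N_{\Delta(X)}$. The sets $N_\delta$ increase with $\delta$. Split according to $j/a\le\Delta(X)<(j+1)/a$. Lemmas \ref{lem:limit}(a) and \ref{lem:tail}(iii) give
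$$t\le Cta^{(p-1)/2}e^{-caA_0}+C\kappa_0t\sum_{j\ge0}(j+1)^{(p-1)/2}e^{-cj},$$
where the first term bounds $\Pr(T<s)$. This is false for $A_0$ large and $\kappa_0$ small, uniformly in $a\ge p$.

\textit{From a segment to a small ball.} If $M_s=\{0\}$ there is nothing to prove. Otherwise rescale $k$ so that $\max k_s(\theta)=2$. Then $M_s$ contains a segment $[0,2e]$ with $\|e\|=1$. Write $\theta_1=\theta\cdot e$ and $\theta_\perp=\theta-\theta_1e$. For $u\le1$ put $\eps_u=\kappa u_+^p$, where $0<\kappa\le1/2$. Let $K_u$ be the ellipsoid, degenerate for $u\le0$, with support function
$$\theta_1+\big(\theta_1^2/4+\eps_u^2\|\theta_\perp\|^2\big)^{1/2}.$$
For $u=0$, the set $N_\delta$ lies in $\{\theta_1=0\}$ and is null. For $u>0$, let $B$ be the linear map that multiplies $e$ by $1/(2\eps_u)$ and fixes $e^\perp$. Write $y=e+\eps_uBv$ with $\|v\|\le1$, and put $\tau=\eps_{u-\delta}/\eps_u$. Every $\theta\in N_\delta$ satisfies
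$$\eps_u\,v\cdot B\theta\ge|\theta_1|,\qquad v\cdot B\theta\ge\tau\|B\theta\|.$$
The first inequality gives $\|B\theta\|^2\le\|B\theta\|^2/4+1$, so $\|B\theta\|\le2$. Hence $B$ maps the sector of radius $1$ over $N_\delta$ into the sector of radius $2$ over $\{\theta:v\cdot\theta\ge\tau\}$. Comparing volumes and using $1-\tau\le p\delta/u$, we get
$$\sigma(N_\delta)\le C\eps_u(1-\tau)^{(p-1)/2}\le C\kappa\delta^{(p-1)/2}.$$
So (\ref{eq:visible}) holds for a small fixed $\kappa$. Consequently $M_{s'}$, where $s'=s[A_0+1]$, contains the ball of radius $\kappa$ about $e$.

\textit{From a small ball to a large one.} Apply the criterion at $s'$, with $K_u$ the ball of radius $\kappa\exp(\gamma u_+)$ about $e$. Now $\sigma(N_\delta)\le C(\gamma\delta)^{(p-1)/2}$, so (\ref{eq:visible}) holds for a small fixed $\gamma>0$. At $U=\gamma^{-1}\log(2/\kappa)$, this ball contains the unit ball about the origin. Take $A_1=2A_0+1+U$.
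\end{proof}

\begin{Lemma}[Spreading]\label{lem:spread}
Suppose that $k_t\ge h_t$ for all $t\le t_1$, and that $k_t/h_t$ stays bounded as $t\to0$. For every $\eps>0$ there are $\eps_1,U>0$ with the following property for all small $s$. If $k_s(e)\ge(1+\eps)h_s(e)$ for a unit vector $e$, then
$$k_t(\theta)\ge(1+\eps_1)h_t(\theta)\qquad\text{for }\theta\cdot e\ge0\text{ and }s[U]\le t\le s[U+A].$$
\end{Lemma}

\begin{proof}
\textit{The barrier.} The Lipschitz constants of $k_s$ and $h_s$ are $O(1/r_s)$. By monotonicity of $k$ and Lemma \ref{lem:tail}(ii), there is $\eps'\in(0,1)$, independent of $s$ and $e$, such that
\begin{equation}\label{eq:start}
k_{s[u]}(\theta)\ge h_{s[u]}(\theta)+\eps'/r_s\qquad\text{for }0\le u\le\eps',\quad\theta\cdot e\ge1-\eps'.
\end{equation}
Put
$$b(u,\theta)=\exp(-\lambda u)\,(\theta\cdot e-1+\gamma u)_+^2 .$$
We shall choose positive constants $\gamma\le1/(4A)$, $q_0$, $\lambda$ and $\kappa\le\eps'$, in this order, so that for all small $s$ and all $\delta\in(0,1/2)$,
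\begin{equation}\label{eq:barrier}
k_{s[u]}(\theta)>(1-\delta)h_{s[u]}(\theta)+\kappa\,b(u,\theta)/r_s\qquad\text{for all }\theta\text{ and }u\le3/(2\gamma).
\end{equation}
Letting $\delta\to0$ then proves the lemma, with $U=5/(4\gamma)$.

For $u\le0$ we have $b=0$, so (\ref{eq:barrier}) holds. For $0\le u\le\eps'$ it holds by (\ref{eq:start}). Suppose that it first fails at $(u,\theta_0)$. Then $u>\eps'$, and
$$q=\theta_0\cdot e-1+\gamma u\in(0,3/2].$$
Put $t=s[u]$ and $x_0=\Psi(t,\theta_0)$. Let $y$ be minimal at $x_0$, and use the coordinates (\ref{eq:coord}). With $e_\perp=e-(e\cdot\theta_0)\theta_0$, define
$$y'=(1-\delta)y+\kappa r_s^{-1}\exp(-\lambda u)(q^2\theta_0+2qe_\perp).$$
Then $y'\cdot\theta_0$ is the right side of (\ref{eq:barrier}) at $(u,\theta_0)$, so Lemma \ref{lem:limit}(a) applies to $y'$.

Let $D(x)<t$ and $\theta=S(x)$. Since (\ref{eq:barrier}) holds at time $u-\Delta$, the inequality $x\cdot y'\ge k_{D(x)}(x)$ implies $z\ge\beta J\|x\|/r$, where
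$$\beta=\frac{\kappa\exp(-\lambda u)\,r}{(1-\delta)r_s}\le2\kappa,\qquad \eta=e_\perp\cdot\theta,$$
$$J=\exp(\lambda\Delta)\big(q+e\cdot(\theta-\theta_0)-\gamma\Delta\big)_+^2-q^2\,\theta\cdot\theta_0-2q\eta.$$
As $P\{z\ge0\}=t$, Lemma \ref{lem:limit}(a) gives
\begin{equation}\label{eq:balance}
P\{0\le z<\beta J\|x\|/r\}\le P\{D<t,\ \beta J\|x\|/r\le z<0\}.
\end{equation}
We show that (\ref{eq:balance}) is false. Put $E=\gamma\Delta+1-\theta\cdot\theta_0\ge0$. Since $e\cdot(\theta-\theta_0)-\gamma\Delta\ge\eta-E$, we have
\begin{equation}\label{eq:J}
J\ge\exp(\lambda\Delta)(q+\eta-E)_+^2-q^2-2q\eta.
\end{equation}
Note also that $|\eta|\le\|\theta-\theta_0\|\le Cw$ and $1-\theta\cdot\theta_0\le Cw^2$.

\textit{The right side of (\ref{eq:balance}).} From (\ref{eq:J}), $J\ge-2qE$ and $J\ge-4q$. For $z<0$, Lemma \ref{lem:local}(i) gives $E\le C(w^2+1/a)$. Since $\|x\|/r\le C+w$, we obtain
$$J\|x\|/r\ge-Cq\big(1/a+\min(w,w^2)\big).$$
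By Lemma \ref{lem:local}(ii), for small $\kappa$ the right side of (\ref{eq:balance}) is at most $C_0\beta qt$, where $C_0$ depends only on $P$.

\textit{The left side of (\ref{eq:balance}).} Wherever $q+\eta-E\ge0$, inequality (\ref{eq:J}) gives
\begin{equation}\label{eq:J2}
J\ge\lambda\Delta(q+\eta-E)^2+(\eta-E)^2-2qE.
\end{equation}
Suppose that $J\ge j/a>0$ on the part of $\mathcal A(\omega,\zeta)$ where $\xi$ makes an angle of at most $\pi/3$ with some fixed direction in $y^\perp$. On $\{z\ge0\}$ we have $\|x\|/r\ge c$. If $\kappa$ is small in terms of $j$ and $\zeta$, the event on the left of (\ref{eq:balance}) thus contains all points with such $\xi$ and $0\le z<c\beta j/a$. By Lemma \ref{lem:local}(iii), its probability is at least $c_\omega\beta jt$. It remains to arrange that
\begin{equation}\label{eq:goal}
c_\omega j>C_0q.
\end{equation}

\textit{Case 1: $q\le q_0$.} We require $q_0\le\gamma\eps'/2$. Then $-1/2\le e\cdot\theta_0\le1-\gamma\eps'/2$, so $\|e_\perp\|^2\ge\gamma\eps'/4$. Because $e_\perp\perp\theta_0$ and $\theta_0\cdot y\ge c\|y\|$, the projection of $e_\perp$ on $y^\perp$ has length at least $c\|e_\perp\|$. Take this projection as the fixed direction, take $\omega=\gamma$, and let $\zeta$ be a small constant multiple of $\gamma$. On the resulting set, $w\le C\gamma/\sqrt a$. Using $\eta=e_\perp\cdot(x-x_0)/\|x\|$ and both bounds of Lemma \ref{lem:local}(i), we find
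$$\eta\ge c\gamma\sqrt{\gamma\eps'/a},\qquad E\le C\gamma^2/\sqrt a,\qquad E\le C/a.$$
Fix $\gamma$ so small that $E\le\eta/2$. Then (\ref{eq:J2}) gives $J\ge(c\gamma^3\eps'-Cq_0)/a$. Now fix $q_0$ so small that (\ref{eq:goal}) holds.

\textit{Case 2: $q>q_0$.} By Lemma \ref{lem:local}(i) and (iv), we can choose $\omega,\zeta,c_1$, depending on $q_0$, such that on $\mathcal A(\omega,\zeta)$
$$|\eta|+E\le q_0/2,\qquad\Delta\ge c_1/a,\qquad E\le C_\omega/a.$$
Then (\ref{eq:J2}) gives $J\ge(\lambda c_1q_0^2/4-3C_\omega)/a$. Fix $\lambda$ so large that (\ref{eq:goal}) holds for all $q\le3/2$.

Finally, choose $\kappa$ small enough for both cases. None of the constants depends on $s$, $e$ or $\delta$, and the levels $t\le s[3/(2\gamma)]$ tend to zero with $s$. This proves (\ref{eq:barrier}).
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
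Fix $t_1\in(0,t^*)$. Rescaling $Y_n$ does not change its rank, so for large $n$ we may assume that $\max_\theta h_{Q_n,t_1}(\theta)=1$. From an arbitrary subsequence extract limits $k,k^+$ as above, and put
$$m=\inf_{t\le t_1}\min_\theta\frac{k_t(\theta)}{h_t(\theta)}<\infty,\qquad
\overline m(s)=\max_\theta\frac{k_s(\theta)}{h_s(\theta)},\qquad\overline m=\limsup_{s\to0}\overline m(s).$$
By Lemmas \ref{lem:fat} and \ref{lem:tail}(i), $k_t\ge c\,\overline m(s)h_t$ for small $s$ and $s[A_1]\le t\le s[A_1+A]$. Lemma \ref{lem:persist}, with lower bound zero at earlier levels, extends this to all $t\in[s[A_1],t_1]$ with $c/2$ in place of $c$. Letting $s\to0$ gives $m\ge c\,\overline m/2$. In particular $\overline m$ is finite.

Suppose that $\overline m>m$. Then $m>0$, and $k/m$ satisfies the hypotheses of Lemma \ref{lem:spread}. For some fixed $\eps>0$ there are arbitrarily small $s$ with $k_s(e)\ge(1+\eps)mh_s(e)$ for some $e$. Lemma \ref{lem:spread} gives $k\ge(1+\eps_1)mh$ at the level $s[U]$, in every direction $e'\perp e$. Apply the lemma again at this level, for each such $e'$. Every $\theta$ has $\theta\cdot e'\ge0$ for one of them. Hence there are $\eps_2,U'>0$, independent of $s$, with
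$$k_t\ge(1+\eps_2)mh_t\qquad\text{for }s[U']\le t\le s[U'+A].$$
By Lemma \ref{lem:persist}, $k_t\ge(1+\eps_2/2)mh_t$ for all $t\in[s[U'],t_1]$. Letting $s\to0$ contradicts the definition of $m$.

Thus $\overline m\le m$, and Lemma \ref{lem:comp} gives $k^+\le(m+\eps)h$ for every $\eps>0$. So $k=k^+=mh$ on $(0,t_1]$. The normalization forces $m=1/\max_\theta h_{t_1}(\theta)$, which is positive and does not depend on the subsequence. By (\ref{eq:W}), $mY_n\to X$ in probability on $\{T<t_1\}$.

In terms of the original vectors, for each $t_1<t^*$ we have found constants $c_n(t_1)$ with $c_n(t_1)Y_n\to X$ in probability on $\{T<t_1\}$. Any two of these events overlap with positive probability, so the ratio of any two of these sequences tends to one. One sequence $c_n$ therefore serves for all $t_1$. Since $T<t^*$ almost surely, $c_nY_n\to X$ in probability. Finally, $\Psi(T_n,S_n)\to X$ almost surely, by continuity.
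\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Ranks are invariant under shifts and rescaling, which gives one implication. For the other, take $\mu=\mu'=0$ and apply Theorem \ref{thm:cont} with $Q_n=Q$. Then $c_nY\to X$ in distribution. Both vectors are almost surely nonzero, so $c_n$ has a limit point $c\in(0,\infty)$, and $cY$ is distributed as $X$.
\end{proof}

Corollaries \ref{cor:generic} and \ref{cor:sample} also use continuity in the forward direction. If $P_n\to P$ weakly and $P$ has a density, then $P_n(H)\to P(H)$ uniformly over halfspaces \citep{rao62}. So $D(\cdot,P_n)$ converges uniformly to the continuous function $D(\cdot,P)$. For $Z_n\sim P_n$ and $\mu_n\to\mu$, it follows that
\begin{equation}\label{eq:forward}
(Z_n,D(Z_n,P_n),S(Z_n-\mu_n))\to(X,D(X,P),S(X-\mu))\quad\text{in distribution.}
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
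For an almost surely nonzero $Y$, let $\mathcal N(Y)$ be the distribution of $cY$, where $c$ is determined by $\mathbb E\exp(-c\|Y\|)=1/2$. This normalization is weakly continuous. Consider the densities $P'$ with the following property: whenever $X'\sim P'$ has a Tukey median $\mu'$ and $Y\sim Q$ satisfies $\nu(Q,0)=\nu(P',\mu')$, the Prokhorov distance between $\mathcal N(Y)$ and $\mathcal N(X'-\mu')$ is less than $1/j$. Let $G_j$ be the interior of this set.

Every regular $P$ belongs to $G_j$. Otherwise there are $Z_n\sim P_n$ with $P_n\to P$ in $L^1$, medians $\mu_n$, and vectors $Y_n$ that violate the property. The depths converge uniformly and $D(\cdot,P)$ vanishes at infinity, so a subsequence of $\mu_n$ converges to a Tukey median $\mu$ of $P$. By (\ref{eq:forward}) and Theorem \ref{thm:cont}, both $\mathcal N(Y_n)$ and $\mathcal N(Z_n-\mu_n)$ converge to $\mathcal N(X-\mu)$, a contradiction.

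Hence $G_j$ is open and dense. By Baire's theorem, $\bigcap_jG_j$ is the required set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
(a) Put $Y=X/(1+b\cdot X)$. Clearly $S(Y)=S(X)$. Moreover, $u\cdot Y\ge d$ if and only if $(u-db)\cdot X\ge d$. The map $(u,d)\mapsto(u-db,d)$ is a bijection, and allowing a zero normal vector does not affect the infimum that defines depth. So the depths agree too.

Next, $1/\|Y\|=1/\|X\|+b\cdot S$. Suppose that $Y$ is distributed as $cX$. Conditioning on $b\cdot S>0$ forces $c<1$, and conditioning on $b\cdot S<0$ forces $c>1$. Both events have positive probability, so this is impossible.

(b) Take $Q_n=Q$ without rescaling, so that $k_t=h_{Q,t}$. Depth is positive in the interior of the closed convex hull of the support, and zero outside that hull. As $t\downarrow0$, both $k_t$ and $h_t$ therefore decrease to the gauge function of $\Omega$. This function is continuous and positive on the sphere, so $k_t/h_t\to1$ uniformly by Dini's theorem. Lemma \ref{lem:comp} gives $k=h$ on $(0,t_1]$ for every $t_1<t^*$. By (\ref{eq:W}) and (\ref{eq:inverse}), $Q=P$.
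\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Take $\mu=0$, and fix an outcome for which $P_n\to P$ weakly and $\hat\mu_n\to0$. Let $i$ be uniform on $\{1,\ldots,n\}$. By (\ref{eq:forward}), $(X_i,R_{ni})$ converges in distribution to $(X,T,S)$, and hence so does $(X_i,R'_{ni})$. By (\ref{eq:inverse}), $X_i-\Psi(R'_{ni})\to0$ in probability. Theorem \ref{thm:cont} gives $c_n$ with $c_ny_{ni}-\Psi(R'_{ni})\to0$ in probability. Subtracting gives the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
(a) The rank of $OX$ is $(T,OS)$. If it is distributed as $(T,S)$, then $OX$ is distributed as $cX$ by Theorem \ref{thm:main}, and comparing norms gives $c=1$. The converse is immediate.

(b) Suppose that $S$ is angular Gaussian with matrix $\Sigma$ and independent of $T$. The vector $\Sigma^{-1/2}X$ is regular and has depth $T$. Its sign $S(\Sigma^{-1/2}S)$ is uniform and independent of $T$, so the vector is spherical by (a). Conversely, suppose that $Z=\Sigma^{-1/2}X$ is spherical. Then $T$ is a function of $\|Z\|$, while $S=S(\Sigma^{1/2}S(Z))$ is angular Gaussian and independent of $\|Z\|$.
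\end{proof}

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2017)]{chernozhukov17}
V.~Chernozhukov, A.~Galichon, M.~Hallin and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.}, 45:223--256, 2017.

\bibitem[Crandall et~al.(1992)]{cil92}
M.G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem[Goaoc et~al.(2018)]{goaoc18}
X.~Goaoc, A.~Hubard, R.~de Joannis de Verclos, J.-S. Sereni and J.~Volec. Limits of order types. arXiv:1811.02236, 2018.

\bibitem[Hallin et~al.(2021)]{hallin21}
M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos and C.~Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.}, 49:1139--1165, 2021.

\bibitem[Kong and Zuo(2010)]{kong10}
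L.~Kong and Y.~Zuo. Smooth depth contours characterize the underlying distribution. \emph{J. Mult. Anal.}, 101:2222--2226, 2010.

\bibitem[Locantore et~al.(1999)]{locantore99}
N.~Locantore, J.S. Marron, D.G. Simpson, N.~Tripoli, J.T. Zhang and K.L. Cohen. Robust principal component analysis for functional data. \emph{TEST}, 8:1--73, 1999.

\bibitem[Magyar and Tyler(2014)]{magyar14}
A.F. Magyar and D.E. Tyler. The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. \emph{Biometrika}, 101:673--688, 2014.

\bibitem[Majumdar(2015)]{majumdar15}
S.~Majumdar. Robust estimation of principal components from depth-based multivariate rank covariance matrix. arXiv:1502.07042, 2015.

\bibitem[Majumdar and Chatterjee(2019)]{mc19}
S.~Majumdar and S.~Chatterjee. On weighted multivariate sign functions. arXiv:1905.02700, 2019.

\bibitem[Nagy(2021)]{nagy21}
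S.~Nagy. Halfspace depth does not characterize probability distributions. \emph{Statist. Papers}, 62:1135--1139, 2021.

\bibitem[Nagy et~al.(2019)]{nsw19}
S.~Nagy, C.~Sch\"utt and E.M. Werner. Halfspace depth and floating body. \emph{Statist. Surveys}, 13:52--118, 2019.

\bibitem[Nirenberg(1953)]{nirenberg53}
L.~Nirenberg. A strong maximum principle for parabolic equations. \emph{Comm. Pure Appl. Math.}, 6:167--177, 1953.

\bibitem[Ranga Rao(1962)]{rao62}
R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680, 1962.

\bibitem[Rousseeuw and Ruts(1999)]{rr99}
P.J. Rousseeuw and I.~Ruts. The depth function of a population distribution. \emph{Metrika}, 49:213--244, 1999.

\bibitem[Serfling(2006)]{serfling06}
R.~Serfling. Depth functions in nonparametric multivariate inference. In \emph{DIMACS Series in Discrete Mathematics and Theoretical Computer Science}, volume 72, pages 1--16, 2006.

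\bibitem[Struyf and Rousseeuw(1999)]{struyf99}
A.~Struyf and P.J. Rousseeuw. Halfspace depth and regression depth characterize the empirical distribution. \emph{J. Mult. Anal.}, 69:135--153, 1999.

\bibitem[Tukey(1975)]{tukey75}
J.W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume 2, pages 523--531, 1975.

\bibitem[Visuri et~al.(2000)]{visuri00}
S.~Visuri, V.~Koivunen and H.~Oja. Sign and rank covariance matrices. \emph{J. Statist. Plan. Inf.}, 91:557--575, 2000.

\end{thebibliography}

\end{document}
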